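\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{A Note on the Limit of Comparator Conditioning for Current-Mode Control with a Proportional Voltage Loop}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the current command is fixed, a slow enough comparator stabilizes a current-mode loop against sensor interference of any amplitude. We show that an analog proportional voltage loop caps this amplitude, and we find the cap exactly for the constant-slope buck model with interference that repeats every cycle. Above the cap, one waveform defeats every monotone time-invariant comparator whose memory lies within one current ramp. Monotonicity is not needed if the crossover frequency is at most $f_s/\pi$, where $f_s$ is the switching frequency. Below the cap, a moving average gives global stability. For the overdrive-delay comparator, operated so that its integrator saturates in every cycle, the constants that guarantee local stability form a bounded window, which we determine apart from its endpoints. This window is nonempty below two thirds of the cap, and up to 98\% of the cap if the crossover frequency is at least $f_s/\pi$.
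\end{abstract}

\section{Introduction}
Interference on the current sensor causes subharmonic oscillation in fast current-mode converters \cite{partI}. Cui, Qian and Avestruz \cite{source} counter it with the overdrive delay of the comparator, modeled as a saturating integrator with threshold $k=V_{\rm th}\tau_c$. Their stability condition is $k\ge 4A^2/m_1+B$, where $m_1$ is the ramp slope, $A$ bounds the interference, and $B$ bounds its integral. The method is developed further in \cite{partII,qian}. The condition places no upper limit on $k$, so it can be met for every amplitude. It assumes a fixed current command.

In a regulator with an analog voltage loop, the command moves while the comparator is deciding. Without interference, this loop has the same model as ripple-based control. For that model the criterion $R_{\rm esr}C_o>T_{\rm on}/2$ is classical \cite{redl}, and refinements \cite{fang,bizzarri} and the effect of control delay \cite{yang} have been studied. With interference, \cite{large} gives a sufficient small-gain condition for a different coupling, the dependence of the ramps on the output voltage. We know of no earlier bound that holds for a whole class of comparators.

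We ask how much interference any comparator can tolerate once the voltage loop is closed. For a constant-slope buck converter with constant off-time $T_{\rm off}$, steady on-time $T$, period $T_s=T+T_{\rm off}$, and voltage-loop crossover $\omega<2/T_{\rm off}$, the critical amplitude of repeating interference is
\begin{equation}\label{eq:cap}
A_*=\begin{cases}
\dfrac{m_1}{8\omega}\Big(1-\dfrac{\omega T_{\rm off}}{2}\Big)^2, & \omega\,(T+T_{\rm off}/2)\ge1,\\[3mm]
\dfrac{m_1T}{4}\Big(1-\dfrac{\omega T_s}{2}\Big), & \text{otherwise.}
\end{cases}
\end{equation}
The lower bound applies to every monotone time-invariant comparator with memory shorter than $T$, linear or not. It extends to nonmonotone comparators exactly when $\omega T_s\le2$. The comparator of \cite{source} gives local stability for $A<\frac23A_*$, and for $A\le0.98A_*$ when $\omega T_s\ge2$. So in a fast loop, no monotone comparator of this class tolerates more than about 2\% more interference than the comparator of \cite{source}.

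Section II proves the lower bound, the matching construction, and the window for $k$. Section III evaluates the gap between them and derives a square-root correction to the classical criterion. Section IV gives a case study.

\section{Theory}
The buck converter conducts continuously and has constant inductor-current slopes $m_1$ and $-m_2$, so that $T=m_2T_{\rm off}/m_1$. The load current is constant. Let $i$ be the inductor current minus the load current, so that $C_o\dot v_o=i$. The current command is $I_0-Kv_o$. The inductor current minus the command, denoted by $y$, then obeys
\begin{equation}\label{eq:plant}
\frac{dy}{dt}=\frac{di}{dt}+\omega i,\qquad \omega\triangleq K/C_o>0 .
\end{equation}
During an on-interval the comparator input is $f(t)=y(t)+w(t)$, with $t$ measured from turn-on. An \emph{interference of amplitude $A$} is a continuous function $w:[0,\infty)\to[-A,A]$, the same in every cycle. We assume $\gamma\triangleq1-\omega T_{\rm off}/2>0$, which is the classical stability condition for $w=0$.

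\begin{definition}\label{def:comp}
A \emph{comparator with memory $D\in(0,T)$} is a closed set $\mathcal S\subset C[0,D]$. It ends the on-interval at the first $t\ge D$ for which the history $f_t(x)\triangleq f(t-x)$, $0\le x\le D$, belongs to $\mathcal S$. It is \emph{monotone} if $g\in\mathcal S$ and $\tilde g\ge g$ imply $\tilde g\in\mathcal S$.
\end{definition}

Monotone examples are the ideal comparator, pure delays, deglitchers, median filters, and filters with a nonnegative impulse response of finite length. The \emph{averaging comparator} is $\mathcal S=\{g:\int_0^Dg\ge0\}$. External ramps and memory of earlier cycles are outside the definition.

From now on we divide all currents, and also $w$, $A$ and $k$, by $m_1$. Thus $m_1=1$ and the current ripple equals $T$. Define
\begin{equation}
H(x)\triangleq\frac{\gamma x}{2}-\frac{\omega x^2}{4},\qquad
Y(x)\triangleq x+\frac{\omega x(T-x)}{2},\qquad
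c_0\triangleq\frac{\omega T_s}{2}.
\end{equation}
On $[0,T]$, $H$ is largest at $d_*=\min\{\gamma/\omega,T\}$, and \eqref{eq:cap} reads $2A_*=H(d_*)$.

At a turn-off write $i=T/2+p$. The state of the cycle map is $(p,y)$, and primes denote the next turn-off. For an on-time $\theta$ put
\[
u=\theta-T=p'-p,\qquad s=p+p',\qquad c=\omega(T_s+u)/2 .
\]
The mean of $i$ is $p$ over the off-interval and $s/2$ over the on-interval. Hence \eqref{eq:plant} gives
\[
y'-y=u+\omega T_{\rm off}\,p+\omega\theta s/2=\gamma u+cs .
\]
A period-one orbit therefore has $p=0$, $\theta=T$, and some level $y=y_*$. In the coordinate $z\triangleq\gamma p-(y-y_*)$ the orbit is the origin, and
\begin{align}
z'&=z-cs,\label{eq:z}\\
f_\theta(x)&=y_*-z'+(\gamma-\omega x)p'-Y(x)+w(\theta-x),\qquad 0\le x\le\theta.\label{eq:hist}
\end{align}
Equation \eqref{eq:hist} comes from integrating $\dot y(\theta-x)=1+\omega(T/2+p'-x)$. Both identities hold for every trial value of $\theta$, whether or not the comparator fires there. Stability always refers to the cycle map.

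\begin{theorem}\label{thm:lower}
Let $A>A_*$.
\begin{enumerate}
\item[(a)] There is an interference of amplitude $A$ under which no monotone comparator with memory $D<T$ has a Lyapunov stable period-one orbit.
\item[(b)] If $\omega T_s\le2$, there is an interference of amplitude $A$ under which no comparator with memory $D<T$, monotone or not, has a locally asymptotically stable period-one orbit.
\end{enumerate}
\end{theorem}

\begin{proof}
A comparator need not be differentiable, so we replace linearization by the following notion.

\begin{definition}
A compact set $\mathcal K\subset\mathbb R^2$ is a \emph{gain set} of a period-one orbit if, for every neighborhood of $\mathcal K$, each cycle that starts and ends close enough to the origin satisfies
\begin{equation}\label{eq:gain}
z'=\alpha s+\kappa u
\end{equation}
for some $(\alpha,\kappa)$ in that neighborhood.
\end{definition}

\begin{lemma}\label{lem:unstable}
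If $\gamma/2-c_0<\alpha\le\gamma/2$ and $\kappa<\min\{0,\alpha\}$ throughout a gain set, the orbit is not Lyapunov stable.
\end{lemma}

\begin{proof}
We use an invariant cone. Put $\mu=\max\{c_0,\gamma/2\}$, $r=p-z/\mu$ and $Q=\alpha+\kappa+c$. Equations \eqref{eq:z} and \eqref{eq:gain} give
\begin{equation}\label{eq:matrix}
-Q\begin{pmatrix}p'\\ r'\end{pmatrix}=
\begin{pmatrix}
\alpha+c-\mu-\kappa & \mu\\
2\alpha+c-\mu-2c\kappa/\mu & \mu-\alpha-\kappa
\end{pmatrix}
\begin{pmatrix}p\\ r\end{pmatrix}.
\end{equation}
First take $c=c_0$ and $(\alpha,\kappa)$ in the gain set. The second column is positive. If $\mu=c_0$, the entries of the first column are $\alpha-\kappa$ and $2(\alpha-\kappa)$. If $\mu=\gamma/2>c_0$, then $\alpha>0$ and $\alpha+c-\mu>0$. In both cases the first column is positive. Each row sum is at least $\alpha+c-\kappa$, which exceeds $|Q|$ because $\alpha+c>0>\kappa$.

By compactness there is $\lambda>1$ such that, for all cycles near the origin, the entries are positive and the row sums are at least $\lambda|Q|$. If $pr>0$, then \eqref{eq:matrix} gives $Q\ne0$, $p'r'>0$, and
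\[
\min\{|p'|,|r'|\}\ge\lambda\min\{|p|,|r|\}.
\]
A trajectory that starts with $z=0$ and $p\ne0$ therefore cannot remain near the origin.
\end{proof}

(a) Let $G(x)=H(\min\{x,\gamma/\omega\})+\varepsilon x$, so that $G'=\max\{H',0\}+\varepsilon$. Take $w(t)=G(T-t)-A_*$ on $[0,T+\varepsilon]$, and constant afterwards. For small $\varepsilon>0$ this interference has amplitude $A$.

Suppose a monotone comparator has a period-one orbit, with input $f^*$, and consider a cycle near the origin. Since $\theta>D$ and $T>D$, both $f_\theta$ and $f_T^*$ are boundary points of $\mathcal S$. If one were strictly above the other on $[0,D]$, monotonicity would make it an interior point. Hence $f_\theta(x)=f_T^*(x)$ for some $x\in[0,D]$. By \eqref{eq:hist},
\[
z'=2H'(x)\,p'+G(x-u)-G(x).
\]
Since $2p'=s+u$, this is \eqref{eq:gain} with $\alpha=H'(x)$ and $\kappa=\min\{\alpha,0\}-\varepsilon+O(u)$, uniformly in $x$. We have $\gamma/2-c_0<H'(x)\le\gamma/2$ on $[0,T]$, so Lemma~\ref{lem:unstable} applies.

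(b) The hypothesis says that $T\le2\gamma/\omega$, so $0\le H\le2A_*$ on $[0,T]$. Take $w(t)=H(T-t)-A_*$ on $[0,T+\varepsilon]$, and constant afterwards. Again $w$ has amplitude $A$ for small $\varepsilon$.

Suppose there is a Lyapunov stable period-one orbit, with input $f^*$. Start from $(p,z)=(a,-\omega a^2)$ with $|a|$ small, and try $\theta=T-2a$. Then $s=0$ and $(p',z')=(-a,-\omega a^2)$. By \eqref{eq:hist},
\[
f_\theta(x)-f^*_T(x)=\omega a^2-a(\gamma-\omega x)+H(x+2a)-H(x)=0
\]
for $0\le x\le\min\{\theta,T\}$. The input is thus an exact time shift of the steady input, $f(t)=f^*(t+2a)$. The comparator must fire either before $D+2|a|$ or exactly at $T-2a$. Lyapunov stability excludes the first alternative for small $|a|$. The same holds with $-a$ in place of $a$, so the states $(\pm a,-\omega a^2)$ form a period-two orbit. These orbits accumulate at the origin, which is therefore not attracting.
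\end{proof}

The next theorem shows that the amplitude in Theorem~\ref{thm:lower} and the restriction in its part (b) are both sharp.

\begin{theorem}\label{thm:upper}
\leavevmode
\begin{enumerate}
\item[(a)] If $A<A_*$, there is an averaging comparator with memory $D<T$ that has a globally asymptotically stable period-one orbit under every interference of amplitude $A$.
\item[(b)] If $\omega T_s>2$, a nonmonotone linear comparator with memory $D<T$ achieves the same for some $A>A_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
We build a Lyapunov function from nested invariant sets, a standard device \cite{blanchini}. One side of each set is curved to accommodate cycles at the minimum on-time $D$. For $V\ge0$ and constants $\mu>\alpha>0$, $\nu\ge0$, define
\begin{align*}
M(p)&=\max\{\mu,\ \alpha+\nu(V+p)\},\\
\Omega_V&=\{(p,z):\ |p|\le V,\ \ -(V-p)M(p)\le z\le\mu(V+p)\}.
\end{align*}
When $\nu=0$ these sets do not depend on $\alpha$. A step obeying \eqref{eq:z} is called \emph{free} if $z'=\alpha s+\kappa u$ and $-\nu u\le c$. It is called \emph{clamped} if $z'\le\alpha s+\kappa u$ and $-\nu u=c$.

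\begin{lemma}\label{lem:stable}
Suppose that
\begin{equation}\label{eq:cond}
\kappa>0,\qquad 0<\alpha<\mu<\alpha+c,\qquad c\kappa<\mu(\alpha+c).
\end{equation}
Then a free or clamped step from $\Omega_V$, $V>0$, ends at a point where all four inequalities defining $\Omega_V$ are strict. A trajectory of such steps, with the family $\Omega_V$ fixed, converges to the origin if $(\alpha,\kappa,c)$ stays in a compact set on which \eqref{eq:cond} holds.
\end{lemma}

\begin{proof}
A clamped step has $u<0$. Both kinds of step satisfy
\begin{equation}\label{eq:two}
z\le(\alpha+c)s+\kappa u,\qquad z'\le\frac{\alpha z+c\kappa u}{\alpha+c},
\end{equation}
with equality for a free step.

\noindent(1) Suppose $p'\ge V$. Then $u\ge0$ and $s\ge V+p\ge0$, and $u,s$ are not both zero. The step is free, so $z=(\alpha+c)s+\kappa u>\mu(V+p)$, a contradiction.

\noindent(2) Suppose $p'\le-V$. Then $-u\ge V+p\ge0$ and $-s\ge V-p\ge0$. Hence $\nu(V+p)\le c$ and $M(p)\le\alpha+c$. If $u<0$, then \eqref{eq:two} gives $z<-(V-p)M(p)$. If $u=0$, then $p=-V$ and $M(p)=\mu<\alpha+c$, which gives the same contradiction. Thus $|p'|<V$.

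\noindent(3) We bound $z'$ from above. If $u\le0$, then $z'\le\alpha s\le\alpha(V+p')<\mu(V+p')$. If $u>0$, then \eqref{eq:cond} and \eqref{eq:two} give $z'<\mu(V+p)+\mu u=\mu(V+p')$.

\noindent(4) We bound $z'$ from below. If $u\ge0$, then
\[
z'\ge\alpha s\ge-\alpha(V-p')>-(V-p')M(p').
\]
For a free step with $u<0$, we have $M(p)\le M(p')+c\le M(p')(\alpha+c)/\alpha$. Equality in \eqref{eq:two} then gives
\[
z'>-(V-p)M(p')+\mu u\ge-(V-p')M(p').
\]
For a clamped step, $p'>-V$ implies $\nu(V+p)>c$, so $M(p)=\alpha+\nu(V+p)$. Also $cs=\nu(p^2-p'^2)$. Therefore
\[
z'=z-cs\ge-\alpha(V-p)-\nu(V^2-p'^2)>-(V-p')M(p').
\]

\noindent(5) Let $\mathcal V(p,z)$ be the least $V$ with $(p,z)\in\Omega_V$. For $V\ge|p|$, both bounds on $z$ move outward at a rate of at least $\mu$ as $V$ grows. Hence $\mathcal V$ is continuous, positive definite and radially unbounded. By (1)--(4) it is nonincreasing along the trajectory, and it decreases strictly at every step that starts away from the origin. Suppose its limit were positive. A limit point of $(p,z,p',z',\alpha,\kappa,c)$ would be a free or clamped step that obeys \eqref{eq:cond} and leaves $\mathcal V$ unchanged, which is impossible.
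\end{proof}

(a) If $\gamma/\omega<T$, take $D=\gamma/\omega$. Otherwise take $D\in[4T/5,T)$ with $H(D)>2A$. In both cases $\alpha\triangleq H(D)/D$ exceeds $2A/D$. Let $\bar w(t)$ be the mean of $w$ over $[t-D,t]$, and set $y_*=D^{-1}\int_0^DY-\bar w(T)$. By \eqref{eq:hist}, for every trial $\theta\ge D$,
\begin{equation}\label{eq:avg}
\frac1D\int_0^Df_\theta=-z'+\alpha s+\kappa u,\qquad
\kappa=\alpha+\psi,\qquad \psi=\frac{\bar w(T+u)-\bar w(T)}{u},
\end{equation}
where $\psi=0$ if $u=0$. The function $\bar w$ is bounded by $A$ and has Lipschitz constant at most $2A/D$. Hence $|\psi|\le2A/\max\{D,|u|\}$ and $\kappa\ge\alpha-2A/D>0$.

The quantity in \eqref{eq:avg} equals $-z+(\alpha+c)s+\kappa u$. It tends to $+\infty$ with $\theta$, so the comparator always fires. At the origin it has the sign of $u$, so the origin is a fixed point.

We have $c\ge c_1\triangleq\omega(T_{\rm off}+D)/2=1-2\alpha$. Put $\nu=c_1/(T-D)$ and $\mu=1/2$. A cycle with $\theta>D$ is a free step, and a cycle with $\theta=D$ is a clamped step. Also $\alpha<1/2<1-\alpha\le\alpha+c$. With $\beta\triangleq1/2-\alpha=c_1/2$, the last condition in \eqref{eq:cond} becomes
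\[
c\,(\psi-\beta)<\alpha(\alpha+\beta).
\]
If $\alpha\le1/4$, the left side is negative. This covers $D=\gamma/\omega$, for which $\alpha=\gamma/4$. Otherwise $\alpha>\beta$ and $D\ge4T/5$, so $c_0\le5c_1/4$. With $q=\max\{1,|u|/D\}$ we get $c\le2c_0q\le5\beta q$ and $\psi-\beta\le(\alpha-\beta)/q$. Therefore
\[
\alpha(\alpha+\beta)-c\,(\psi-\beta)\ge\alpha(\alpha+\beta)-5\beta(\alpha-\beta)=(\alpha-2\beta)^2+\beta^2>0.
\]
Thus \eqref{eq:cond} holds with uniform margins, and every $\Omega_V$ is invariant. Along each trajectory $c$ is then bounded, and Lemma~\ref{lem:stable} gives global asymptotic stability.

(b) Now $2d_*=2\gamma/\omega<T$. Take $D\in(2d_*,T)$, so that $H(D)<0$. Use $\mathcal S=\{g:\int_0^Dhg\ge0\}$, where $h=(1+\lambda)/d_*$ on $[0,d_*]$, $h=-\lambda/(D-d_*)$ on $(d_*,D]$, and $\lambda>0$. Since $\int h=1$, \eqref{eq:avg} holds for the $h$-weighted mean, with
\[
\alpha=\int_0^DhH'=2A_*N-\frac{\lambda H(D)}{D-d_*},\qquad |\psi|\le2AN,\qquad
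N\triangleq\frac{1+\lambda}{d_*}+\frac{\lambda}{D-d_*}.
\]
As $\lambda\to0$, $\alpha\to\gamma/4$. Fix $\lambda$ with $\alpha<1/4$, and then $A>A_*$ with $2AN<\alpha$. Here $c\ge c_1=\omega(T_{\rm off}+D)/2>1$ and $0<\alpha-2AN\le\kappa<1/2$. So \eqref{eq:cond} holds with $\mu=1/2$, and the argument of (a) applies with $\nu=c_1/(T-D)$.
\end{proof}

We now turn to the comparator of \cite{source}, discharged at each turn-on. By the usual formula for an integral reflected at zero, its state is
\[
X(t)=\max_{0\le d\le t}\int_0^df_t(x)\,dx ,
\]
and it fires when $X$ first reaches $k>0$. We call a period-one orbit \emph{regular} if $\int_0^Tf<k$. This says that the integrator does saturate at zero during the on-interval, so that a crossing time exists, as assumed in \cite{source}. On a nonregular orbit the integrator runs from turn-on and acts as a timer. We make no claim about such orbits.

The concave function $Y$ increases from $0$ to $T$ on $[0,T_0]$, where $T_0=\min\{T,2/\omega\}$, and $Y\ge T$ on $[T_0,T]$. Without interference, an overdrive delay $d<T_0$ corresponds to $k=P(d)$, where
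\[
P(d)\triangleq\int_0^d\big(Y(d)-Y(x)\big)\,dx=\int_0^dxY'(x)\,dx=\Big(1+\frac{\omega T}{2}\Big)\frac{d^2}{2}-\frac{\omega d^3}{3}.
\]
For $0<A<A_*$, let $[d_-,d_+]=\{d\in[0,T]:H(d)\ge2A\}$. Then $4A<d_-<d_+\le T_0$. Define $e_+\in(0,d_+)$ and $k_\pm$ by
\begin{equation}\label{eq:window}
Y(e_+)=Y(d_+)-2A,\qquad k_-=P(d_-),\qquad k_+=P(e_+).
\end{equation}

\begin{theorem}\label{thm:cod}
Consider the overdrive-delay comparator with constant $k$.
\begin{enumerate}
\item[(a)] If $0<A<A_*$ and $k_-<k<k_+$, then under every interference of amplitude $A$ there is a regular period-one orbit, and it is locally asymptotically stable.
\item[(b)] Suppose that $A>A_*$, or that $0<A<A_*$ and either $k<k_-$ or $k>k_+$. Then under some interference of amplitude $A$ there is no regular, Lyapunov stable period-one orbit.
\item[(c)] If $A>2A_*$, the conclusion of (b) holds for all $k$ at once under a single sinusoid, whose frequency can be taken arbitrarily high.
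\end{enumerate}
\end{theorem}

A sinusoid of frequency $\omega_w$ has $B=2A/\omega_w$. By (c), making $B$ small does not remove the cap for this comparator.

\begin{proof}
Write $v(x)=w(T-x)$. On a period-one orbit the history at turn-off is $g(x)=y_*-Y(x)+v(x)$, and
\begin{equation}\label{eq:level}
\max_{0\le d\le T}\int_0^dg=k.
\end{equation}
This equation determines $y_*$ uniquely. Let $\Delta$ be its compact set of maximizers. The orbit is regular exactly when $T\notin\Delta$. In that case $\Delta\subset(0,T)$ and $g=0$ on $\Delta$.

\subsection{Gains of a Regular Orbit}
Consider a cycle near the origin, and let $d'$ attain $X(\theta)=k$. By continuity, $d'$ is close to some $d\in\Delta$. The function $\delta\mapsto\int_0^\delta(f_\theta-g)$ is nonpositive at $d$ and nonnegative at $d'$, so it vanishes at some $\delta$ between them. By \eqref{eq:hist},
\[
z'=\frac{2H(\delta)}{\delta}\,p'+\frac1\delta\int_T^{T+u}\big(w(t)-w(t-\delta)\big)\,dt .
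\]
Hence a gain set is formed by the pairs
\begin{equation}\label{eq:codgain}
\alpha_d=\frac{H(d)}{d},\qquad \kappa_d=\alpha_d+\frac{v(0)-v(d)}{d},\qquad d\in\Delta .
\end{equation}
The last quotient is the secant gain found in \cite{source}. Since $\gamma/2-c_0<\alpha_d<\gamma/2$, Lemma~\ref{lem:unstable} shows that the orbit is unstable if
\begin{equation}\label{eq:bad}
v(d)-v(0)>\max\{0,H(d)\}\qquad\text{for all }d\in\Delta .
\end{equation}

\subsection{Destabilizing Interferences}
For (b) we specify $v$ on $[0,T]$ and keep $w$ constant after $T$. First let $v$ rise linearly from $-A$ to $A$ on $[0,\eta]$, with $0<\eta<\min\{4A,T\}$, and equal $A$ afterwards. For $0<d\le\eta$ we have $v(d)-v(0)>d/2>H(d)$. For $d>\eta$ we have $v(d)-v(0)=2A$. If $A>A_*$, this proves \eqref{eq:bad}.

If $A<A_*$, \eqref{eq:bad} can fail only at some $d\in\Delta\cap[d_-,d_+]$. There $g(d)=0$ gives $k=P(d)-A\eta$. Taking $\eta$ small settles the cases $k<k_-$ and $k\ge P(d_+)$.

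It remains to treat $k_+<k<P(d_+)$. Put $d_1=T$ if $d_+=T$, and otherwise take $d_1\in(d_+,T_0)$ close to $d_+$. Define $e_1\in(0,d_1)$ by $Y(e_1)=Y(d_1)-2A$, so that $P(e_1)<k<P(d_1)$. Over $[0,d_1]$, the functions
\[
g_0=\max\{0,\,Y(e_1)-Y\},\qquad g_1=Y(d_1)-Y
\]
have integrals $P(e_1)$ and $P(d_1)$, and $0\le g_1-g_0\le2A$. Choose a real $n>0$ for which $g=g_0+(x/d_1)^n(g_1-g_0)$ has integral $k$, and set $g=g_1$ on $[d_1,T]$. Then $v=g-g_1+A$ takes values in $[-A,A]$ and produces this $g$ at the level $y_*=Y(d_1)-A$.

Since $g>0$ before $d_1$ and $g<0$ after it, \eqref{eq:level} holds with $\Delta=\{d_1\}$. If $d_1=T$, there is no regular orbit. Otherwise $v(d_1)-v(0)=2A>H(d_1)$, and \eqref{eq:bad} holds. This proves (b).

For (c), take $v(x)=-A\cos\omega_wx$ with $\omega_wT\in3\pi/2+2\pi\mathbb N$. The primitive of $v$ is maximal at the points $T-2\pi j/\omega_w$, $j=0,1,\dots$. Given $d\in\Delta$ on a regular orbit, let $d'$ be the first such point above $d$. Then
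\[
0\ge\int_d^{d'}g\ge\int_d^{d'}(y_*-Y).
\]
Hence $v(d)=Y(d)-y_*\ge-2\pi\max_{[0,T]}|Y'|/\omega_w$, a bound independent of $k$. For large $\omega_w$ we get $v(d)-v(0)>2A_*$, which implies \eqref{eq:bad}.

\subsection{Stability Inside the Window}
Let $k=P(e)$ with $d_-<e<e_+$, and define $y_*$ by \eqref{eq:level}. For $w=0$ the level is $Y(e)$, so comparison gives
\begin{equation}\label{eq:ybound}
|y_*-Y(e)|\le A .
\end{equation}
On $[d_+,T]$ it follows that $g\le Y(e)+2A-Y<0$. Hence $\Delta\subset(0,d_+)$. Put $\alpha_-=H(d_-)/d_-=2A/d_-$. We shall use the inequalities
\begin{equation}\label{eq:slopes}
Y'>H'\ \text{ on }[0,T],\qquad Y'\ge1-\omega d_-/2\ge2\alpha_-\ \text{ on }[0,d_-].
\end{equation}

\noindent(1) We show that $0<\kappa_d<\frac83\alpha_d$ on $\Delta$. If $d>d_-$, this follows from $|v(0)-v(d)|\le2A<H(d)$. Let $d\le d_-$. From $g(d)=0$, \eqref{eq:ybound} and \eqref{eq:slopes},
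\[
v(d)-v(0)\le2A+Y(d)-Y(e)<H(d_-)+Y(d)-Y(d_-)\le H(d),
\]
so $\kappa_d>0$. The equation $g(d)=0$ also gives $k\le P(d)+2Ad$. Therefore
\[
\alpha_-(d_-^2-d^2)\le P(d_-)-P(d)<2Ad=\alpha_-d_-d,
\]
and $d_-/d<(1+\sqrt5)/2<5/3$. Since $\alpha_d\ge\alpha_-$, we obtain $\kappa_d\le\alpha_d+\alpha_-d_-/d<\frac83\alpha_d$.

\noindent(2) We show that the comparator does not fire before $T$, so that the orbit exists. Otherwise $\int_a^{a+d}g\ge k$ for some $a,d>0$. We may assume $a+d\le d_+$, because $g<0$ beyond $d_+$. Direct integration gives $\int_0^d(Y(x+a)-Y(x))\,dx\ge ad$, and hence
\[
0\ge\int_0^dg-\int_a^{a+d}g\ge a\,(d-2A).
\]
Thus $d\le2A$. By \eqref{eq:level} we also have $\int_0^ag\le0$, so $g\le0$ somewhere on $[0,a]$. Since $Y$ increases on $[0,d_+]$, this forces $g\le2A$ on $[a,a+d]$. Then $k\le4A^2$, which contradicts $k>P(d_-)\ge\alpha_-d_-^2>8A^2$.

\noindent(3) For $d\in\Delta$ we have $g(0)=Y(d)+v(0)-v(d)>Y(d)-H(d)>0$. So $X<k$ before $T$, and $X$ would exceed $k$ immediately after $T$ if the on-interval continued. The on-time, and with it the cycle map, is therefore continuous at the origin.

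\noindent(4) Take $\nu=0$ and $\mu=(1+c_0)/2$. For $d\in\Delta$ we have $0<\alpha_d<1/2<\mu$ and $\alpha_d+c_0-\mu=\omega(T-d)/4>0$. Moreover
\[
\mu(\alpha_d+c_0)\ge\Big(\alpha_d+\frac{c_0}{2}\Big)(\alpha_d+c_0)\ge\Big(\frac32+\sqrt2\Big)\alpha_dc_0>c_0\kappa_d .
\]
So \eqref{eq:cond} holds on a compact neighborhood of the gain set \eqref{eq:codgain}, for $c$ near $c_0$. By (3), every cycle that starts in a small enough $\Omega_V$ is a free step with such parameters. Lemma~\ref{lem:stable} proves (a).
\end{proof}

\section{Evaluation of the Amplitude Limit $A_*$}
\subsection{The Fraction Attained by Overdrive Delay}
\begin{corollary}
The window $(k_-,k_+)$ is nonempty if $0<A<\frac23A_*$. When $\omega T_s\ge2$, it is nonempty if $0<A\le0.98A_*$.
\end{corollary}

\begin{proof}
By \eqref{eq:window}, the window is nonempty exactly when $Y(d_+)-Y(d_-)>2A$. Put $a=A/A_*$.

Suppose $d_+<T$. Then $\gamma/\omega<T$ and $d_\pm=(\gamma/\omega)(1\pm\sqrt{1-a})$. Hence $Y(d_+)-Y(d_-)=\gamma T_s\sqrt{1-a}$, and the condition becomes
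\[
a<\frac{4\omega T_s}{\gamma}\sqrt{1-a}.
\]
The coefficient exceeds $4$, which suffices for $a<2/3$. If $\omega T_s\ge2$, this case always applies, because $d_+<2\gamma/\omega\le T$. The coefficient then exceeds $8$, which suffices for $a\le0.98$.

Suppose $d_+=T$. Then $Y(d_+)-Y(d_-)=(T-d_-)(1-\omega d_-/2)$, while $2A=H(d_-)\le\frac12d_-(1-\omega d_-/2)$. It suffices that $d_-<2T/3$. For $a<2/3$ this follows from concavity, since $H(2d_*/3)\ge\frac23H(d_*)>2A$.
\end{proof}

\subsection{A Square-Root Criterion for Ripple-Based Control}
Reversing all signs and exchanging the two intervals transfers the theorems to constant on-time valley control. In ripple-based control the comparator senses the output voltage, which includes the drop across the series resistance $R_{\rm esr}$ of the capacitor. Dividing this signal by $R_{\rm esr}$ gives \eqref{eq:plant} with $\omega=1/(R_{\rm esr}C_o)$ and ramp slope $V_{\rm out}/L$. A voltage interference of amplitude $A_v$ corresponds to $A=A_v/R_{\rm esr}$. Substituting into \eqref{eq:cap} and applying Theorems~\ref{thm:lower}(a) and \ref{thm:upper}(a) gives the following.

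\begin{corollary}
In the constant-slope model of ripple-based constant on-time control, let $T_{\rm on}/2<R_{\rm esr}C_o\le T_{\rm off}+T_{\rm on}/2$. If
\begin{equation}\label{eq:sqrt}
R_{\rm esr}C_o>\frac{T_{\rm on}}{2}+\sqrt{\frac{8A_vLC_o}{V_{\rm out}}},
\end{equation}
an averaging comparator gives global asymptotic stability under every interference of amplitude $A_v$. If the reverse strict inequality holds, there is an interference of amplitude $A_v$ under which no monotone comparator with memory shorter than the steady off-time has a stable period-one orbit.
\end{corollary}

At $A_v=0$, \eqref{eq:sqrt} is the classical criterion \cite{redl,fang}.

\section{A Case Study of a Constant On-Time Buck Converter}
We take $L=150$~nH and $V_{\rm out}=2$~V from \cite{source}. We choose $V_{\rm in}=12$~V and $T_{\rm on}=100$~ns, so the controlled ramp lasts $500$~ns. The numbers below evaluate the formulas for the worst waveform of a given amplitude. They are not simulations.

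First consider current-mode control with the sensing gain $50$~mV/A and the amplitude $30$~mV of \cite{source}. The amplitude divided by the sensed slope is $45$~ns. With $1/\omega$ in nanoseconds, $A=A_*$ becomes $(1/\omega-50)^2=360/\omega$, so $1/\omega\approx454.5$~ns. No monotone comparator of Definition~\ref{def:comp} can guarantee stability above a crossover frequency of about $350$~kHz. Without interference the same model allows $3.18$~MHz, nine times as much.

Next consider ripple-based control with $C_o=20~\mu$F and $A_v=1$~mV. The classical criterion asks for $R_{\rm esr}>2.5$~m$\Omega$, whereas \eqref{eq:sqrt} asks for about $8.0$~m$\Omega$. At $R_{\rm esr}=10$~m$\Omega$ the amplitude limit is $1.875$~mV, less than 3\% of the $67$~mV resistive ripple. For $A_v=1$~mV, \eqref{eq:window} gives
\[
k_-\approx0.315~\text{V}\cdot\text{ns},\qquad k_+\approx5.49~\text{V}\cdot\text{ns}.
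\]
These constants correspond to interference-free overdrive delays of about $48$~ns and $238$~ns.

\section{Conclusion}
In the constant-slope model with an analog proportional voltage loop, the amplitude $A_*$ is the exact limit for monotone time-invariant comparators with memory inside one ramp. It is also the limit for nonmonotone ones exactly when $\omega T_s\le2$. Averaging gives global stability at every smaller amplitude. Overdrive delay gives local stability below two thirds of the limit, and up to 98\% of it when $\omega T_s\ge2$, provided that its constant lies in the window \eqref{eq:window}. Integral action, external ramps, and memory across cycles are not covered by these bounds.

\end{document}
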